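\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pa}{\mathrm{pa}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\cd}{\mid}

\title{A Short Proof of the Correctness of\\
Natural Structure-Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sadeghi and Soo that, under certain
stability assumptions, natural structure-learning algorithms recover the causal
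graph up to Markov equivalence. The original proof rests on two
characterizations of Markov equivalence, one for directed acyclic graphs and one
for maximal ancestral graphs. Ours works from the definitions alone, and
carries a connecting path directly from one graph to the other. We also show
that maximality of the output, which the original treats as automatic, is a
necessary hypothesis, and that one of the two inclusions in Markov equivalence
holds without it.
\end{abstract}

\section{Introduction}
Constraint-based structure learning seeks to recover a causal graph, up to
Markov equivalence, from the conditional independencies of a distribution.
Guarantees for this task usually assume faithfulness. \citet{ss22} replaced
faithfulness by stability conditions, and introduced the class of
\emph{natural} algorithms. Their main result (Theorem 25 there) says when all
such algorithms are correct. Its key hypothesis is \emph{path-stability} for
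directed ancestral graphs, and the weaker \emph{V-stability} for directed
acyclic graphs (DAGs).

The proof in that paper has two layers. The first is the theorem of
\citet{zha05} that maximal ancestral graphs with the same skeleton and minimal
collider paths are Markov equivalent. The second is an analysis that turns a
minimal collider path on which two graphs disagree into a violation of
path-stability. DAGs are handled by another argument, based on the criterion of
\citet{ver90}. That criterion also underlies the later work of \citet{teh24},
who weakened the assumptions for DAGs. Other criteria for ancestral graphs are
due to \citet{spi97} and \citet{ali09}, and \citet{mee26} recently treated a
wider class of graphs. Substituting one of these would leave the first layer in
place, since each needs its own study of connecting paths or walks.

In this paper, we replace both layers by one short argument. After the arrows
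out of the conditioning set are deleted, connection becomes ordinary
connectivity among ancestors. A shortest path then has no chords, and on such a
path the configuration needed for path-stability is found simply by walking
backwards. Applying this observation inside a minimal set of nodes that
witnesses a connection in one graph gives the same connection in the other;
see Proposition \ref{prop:main} and Theorem \ref{thm:main}. Several ingredients
come from earlier work and are credited where they appear, but all are proved
here.

Section \ref{sec:prelim} collects the definitions and the reformulation of
separation. Section \ref{sec:setting} recalls the learning problem and
identifies the skeleton. Section \ref{sec:main} proves the theorem and shows by
an example that the output has to be assumed maximal. Section \ref{sec:summary}
closes with a brief discussion.

\section{Preliminaries}\label{sec:prelim}
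The notions in this section are those used by \citet{ss22}, apart from the
pruned graph $G_C$.

\subsection{Graphs and separation}
A \emph{graph} means a directed ancestral graph on a finite node set $V$. Thus
two nodes are joined by at most one edge, which is an arrow ($\to$) or an arc
($\leftrightarrow$); there is no directed cycle; and no arc joins a node to one
of its ancestors. Here $u$ is an \emph{ancestor} of $v$, and $v$ a
\emph{descendant} of $u$, if there is a directed path $u\to\cdots\to v$ with at
least one edge. Writing $u\sim v$ for adjacency, we therefore have:
\begin{equation}\label{eq:anc}
\text{if $u\sim v$ and $u$ is an ancestor of $v$, then $u\to v$.}
\end{equation}
A DAG is a graph without arcs. If $u\to v$, then $u$ is a \emph{parent} of $v$
and $v$ is a \emph{child} of $u$. We write $\pa_G(v)$ for the parents of $v$ in
$G$, and $\An_G(T)$ for the nodes of $T$ together with their ancestors. We put
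$\an_G(i,j)=\An_G(\{i,j\})\setminus\{i,j\}$. The \emph{skeleton} $\sk(G)$ is the
underlying undirected graph.

Paths have no repeated nodes, and may traverse edges in either direction. A
path is \emph{chordless} in a graph if no edge of that graph joins two of its
non-consecutive nodes. An inner node is a \emph{collider} if both of its edges
on the path have an arrowhead at it, and a \emph{non-collider} otherwise.
Distinct nodes $a,b\notin C$ are \emph{connected given $C$} if some path between
them has all its colliders in $\An_G(C)$ and no non-collider in $C$. Two sets
are \emph{separated given $C$} if no node of one is connected to a node of the
other given $C$. We write $\J(G)$ for the collection of separations of $G$, and
call $G$ and $H$ \emph{Markov equivalent} if $\J(G)=\J(H)$. A graph is
\emph{maximal} if any two non-adjacent nodes are separated given some set.

Let $G_C$ be obtained from $G$ by deleting every arrow $u\to v$ with $u\in C$,
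and let $G_C[S]$ be its subgraph induced by $S$. For DAGs, the next lemma is the
pruning test of \citet[Chapter 4]{dar09}; for ancestral graphs, it rephrases a
standard fact from \citet{ric02}.

\begin{lemma}\label{lem:prune}
Let $a,b\notin C$ be distinct, and let $T=C\cup\{a,b\}$. Then $a$ and $b$ are
connected given $C$ in $G$ if and only if a path of $G_C[\An_G(T)]$ joins them.
\end{lemma}
\begin{proof}
A path between $a$ and $b$ lies in $G_C$ exactly when it has no non-collider in
$C$. From any node of a path, following its arrows leads to a collider or an
endpoint. Hence a connecting path lies in $G_C[\An_G(T)]$.

Conversely, take a path $\pi$ from $a$ to $b$ in $G_C[\An_G(T)]$ with the fewest
colliders. If a collider $k$ is not in $\An_G(C)$, then a directed path $\delta$
avoiding $C$ leads from $k$ to an endpoint, say $a$. Let $z$ be the last node of
$\pi$ that lies on $\delta$. Going backwards along $\delta$ from $a$ to $z$, and
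then along $\pi$ to $b$, gives a path of $G_C[\An_G(T)]$ with fewer colliders.
This contradiction shows that $\pi$ is connecting.
\end{proof}

In particular, DAGs are maximal. If non-adjacent nodes $i,j$ of a DAG were
connected given $\an_G(i,j)$, then all inner nodes of the path in Lemma
\ref{lem:prune} would be colliders. The path would then be $i\to k\leftarrow j$
with $k\in\an_G(i,j)$, which creates a directed cycle.

\subsection{Markov properties and stabilities}
Let $P$ be the joint distribution of random variables indexed by $V$, and let
$\ci$ denote conditional independence under $P$. In the undirected graph
$\sk(P)$, the nodes $i$ and $j$ are non-adjacent exactly when $i\ci j\cd C$ for
some $C\subseteq V\setminus\{i,j\}$. We call $P$ \emph{Markovian} to $G$ if every
separation of $G$ is a conditional independence of $P$, and \emph{converse
pairwise Markovian} to $G$ if $i\ci j\cd\an_G(i,j)$ implies $i\nsim j$ in $G$.

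The distribution satisfies \emph{ordered stability} w.r.t.\ $G$ if every
statement $i\ci j\cd C$ implies both of the following:
\begin{itemize}
\item $i\ci j\cd C\cup\{k\}$ for each $k\in\an_G(i,j)$
(\emph{upward-stability});
\item $i\ci j\cd C\setminus\{k\}$ for each $k\in C$ with no descendant in
$C\cup\{i,j\}$ (\emph{downward-stability}).
\end{itemize}

The last two conditions involve $P$ alone. Consider a path
$\langle i,i_1,\dots,i_r,k,j\rangle$ of $\sk(P)$, with $r\geq 0$, such that
$i\nsim j$ and each of $i_1,\dots,i_r$ is adjacent to $j$. We call $P$
\emph{path-stable} if no such path admits a set $D$ with
\[
\{i_1,\dots,i_r\}\subseteq D\subseteq V\setminus\{i,j,k\},\qquad
i\ci j\cd D,\qquad i\ci j\cd D\cup\{k\}.
\]
We call $P$ \emph{V-stable} if this holds for the paths with $r=0$.

\section{The setting for structure learning}\label{sec:setting}
As in \citet[Section 3]{ss22}, the unknown causal graph $G_0$ is a maximal graph
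to which $P$ is Markovian. An algorithm reads the conditional independencies of
$P$ and returns a graph $G(P)$.

\begin{definition}[\citealp{ss22}]
Call a graph $G$ \emph{natural} for $P$ if $\sk(G)=\sk(P)$ and $P$ satisfies
ordered stability w.r.t.\ $G$. A structure-learning algorithm is \emph{natural}
if its output $G(P)$ is natural for $P$.
\end{definition}

The assumptions on $G_0$ serve only to make it natural as well. This step is the
same as in Lemma 7 and Theorem 14 of \citet{ss22}.

\begin{lemma}\label{lem:skel}
Let $P$ satisfy ordered stability w.r.t.\ $G$.
\begin{enumerate}[(a)]
\item If $i\nsim j$ in $\sk(P)$, then $i\ci j\cd\an_G(i,j)$.
\item If $G$ is maximal, and $P$ is Markovian and converse pairwise Markovian to
$G$, then $G$ is natural for $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Start from any statement $i\ci j\cd C$. Remove the nodes of
$C\setminus\an_G(i,j)$ by downward-stability, taking descendants before their
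ancestors. Then add the missing nodes of $\an_G(i,j)$ by upward-stability.

(b) A pair that is non-adjacent in $\sk(P)$ is non-adjacent in $G$, by (a) and
the converse pairwise Markov property. Maximality and the Markov property give
the opposite implication.
\end{proof}

\section{Markov equivalence of the output and the causal graph}\label{sec:main}
We first compare two arbitrary natural graphs, and then take one of them to be
$G_0$.

\subsection{Comparison of two natural graphs}\label{sec:compare}
Throughout this subsection, $G$ and $H$ are natural for $P$, the graph $G$ is
maximal, and one of the following holds:
\begin{enumerate}[(I)]
\item $P$ is path-stable;
\item $P$ is V-stable, and $G$ and $H$ are DAGs.
\end{enumerate}
Since the skeletons agree, $G$ and $H$ have the same paths.

The distribution enters only through the next lemma. Playing the stabilities of
two graphs against each other is the idea that ends the proof of Proposition 24
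of \citet{ss22}. We apply it node by node, in the manner of Lemma 3.10 of
\citet{ali09}.

\begin{lemma}\label{lem:agree}
Let $\langle i,i_1,\dots,i_r,k,j\rangle$ be a path with $i\nsim j$ and
$i_1,\dots,i_r\in\pa_G(j)$, where $r=0$ in case \textup{(II)}. Then
$\an_G(i,j)$ and $\an_H(i,j)$ contain the same inner nodes of this path.
\end{lemma}
\begin{proof}
Otherwise, let $v$ be the first inner node that lies in just one of the two
sets, and let $D$ be the set that misses it. The earlier inner nodes lie in
$\an_G(i,j)$, and hence in both sets. Lemma \ref{lem:skel}(a) gives
$i\ci j\cd D$, and upward-stability w.r.t.\ the other graph gives
$i\ci j\cd D\cup\{v\}$. So the path $\langle i,\dots,v,j\rangle$ violates
path-stability in case (I), and V-stability in case (II).
\end{proof}

Such paths are easy to find inside a chordless path of $G_C$. The subpath $\rho$
below is, when it has more than three nodes, a discriminating path. Locating
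discriminating paths on minimal connecting paths is an idea of \citet{spi97} and
\citet{ali09}.

\begin{lemma}\label{lem:chordless}
Let $\pi$ be a chordless path of $G_C$ that starts outside $C$. Let $x,k,j$ be
consecutive nodes of $\pi$, in this order, such that $G$ has no arrow $j\to x$.
\begin{enumerate}[(a)]
\item If $k\in C$, then $k$ is a collider on $\pi$ in $H$.
\item If $k\to j$ in $G$, then $k$ has a descendant in $H$ that lies on $\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $i$ be the last node before $k$ on $\pi$ that is not in $C\cap\pa_G(j)$; it
exists because $\pi$ starts outside $C$. Let
$\rho=\langle i,i_1,\dots,i_r,k,j\rangle$ be the subpath from $i$ to $j$, so that
$i_1,\dots,i_r\in C\cap\pa_G(j)$.

We claim that $i\nsim j$. As $\pi$ is chordless in $G_C$, an edge of $G$ between
$i$ and $j$ must be an arrow out of $C$. The choice of $i$ excludes $i\to j$. If
$j\to i$, then $i\neq x$, so $r\geq1$. Now $i_1\to j\to i$ and \eqref{eq:anc}
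give $i_1\to i$, which is an arrow out of $C$ on $\pi$. This is impossible, and
the claim follows.

(a) Lemma \ref{lem:agree} applies to $\rho$, because $r\geq1$ would put both $x$
and $k$ in $C$ and make their edge an arc, which cannot happen in case (II). The
inner nodes of $\rho$ lie in $C$, so they are colliders in $G$. If
$k\in\an_G(i,j)$, then they are all in $\an_G(i,j)$, and Lemma \ref{lem:prune}
shows that $i$ and $j$ are connected given every set, contrary to maximality.
Thus $k\notin\an_G(i,j)$. Lemma \ref{lem:agree} now shows that $\An_H(\{i,j\})$
contains $x$ and $j$ but not $k$. Hence $H$ has neither $k\to x$ nor $k\to j$.

(b) Here $k\in\an_G(i,j)$, so Lemma \ref{lem:agree} gives $k\in\an_H(i,j)$,
unless we are in case (II) with $r\geq1$. In that case $x\in C$; let $w$ precede
$x$ on $\pi$. Since $k\notin C$, an arrow $k\to w$ would be a chord in $G_C$. So
(a) applies to $w,x,k$, and gives $k\to x$ in the DAG $H$.
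\end{proof}

To apply Lemma \ref{lem:prune} in $H$, we need a path that survives the pruning
and stays among the ancestors of $T$. Part (a) will give the first property and
part (b) the second. The deletion of a node in the next proof is related to the
removable variables of \citet[Theorem 1]{akb21}.

\begin{proposition}\label{prop:main}
Under the assumptions of this subsection, $\J(H)\subseteq\J(G)$.
\end{proposition}
\begin{proof}
Let $a$ and $b$ be connected given $C$ in $G$, and put $T=C\cup\{a,b\}$. Choose
an inclusion-minimal set $S\subseteq V$ such that
\begin{enumerate}[(i)]
\item a path of $G_C[S]$ joins $a$ and $b$;
\item every node of $S\setminus T$ has a child in $G$ that belongs to $S$.
\end{enumerate}
Such sets exist, since $\An_G(T)$ is one by Lemma \ref{lem:prune}.

We first show that $S\subseteq\An_H(T)$. As $H$ has no directed cycle, it is
enough that every $k\in S\setminus T$ have a descendant in $H$ that belongs to
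$S$. Suppose that $k$ has none. Among the children of $k$ in $G$ that belong to
$S$, choose $j$ that is not a parent in $G$ of any other. By \eqref{eq:anc}, $G$
then has no arrow from $j$ to a node $x\in S$ adjacent to $k$. Hence, by Lemma
\ref{lem:chordless}(b),
\begin{equation}\label{eq:none}
\text{no chordless path $\langle\dots,x,k,j\rangle$ of $G_C[S]$ starts outside
$C$.}
\end{equation}
We deduce that $S\setminus\{k\}$ satisfies (i) and (ii), contrary to minimality.

For (i), suppose that the given path passes through $k$. Since $k\to j$ is an
edge of $G_C[S]$, both $a$ and $b$ are joined to $j$ in $G_C[S]$. A shortest path
from either of them to $j$ is chordless, so it could contain $k$ only just
before $j$, which \eqref{eq:none} forbids. Thus $a$ and $b$ are joined to $j$,
and hence to each other, in $G_C[S\setminus\{k\}]$. For (ii), suppose that
$v\in S\setminus T$ has $k$ as a child in $G$. The path $v\to k\to j$ has a chord
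by \eqref{eq:none}, so $j$ is also a child of $v$, by \eqref{eq:anc}. This
proves that $S\subseteq\An_H(T)$.

Now let $\pi$ be a shortest path between $a$ and $b$ in $G_C[S]$. It is
chordless, and both its endpoints are outside $C$. Let $k\in C$ lie on $\pi$,
with neighbours $x$ and $j$. At most one of $x\to j$ and $j\to x$ is present in
$G$, so Lemma \ref{lem:chordless}(a) applies to $\pi$ or to its reverse. Hence
$k$ is a collider on $\pi$ in $H$. Therefore $\pi$ is a path of
$H_C[\An_H(T)]$, and Lemma \ref{lem:prune} shows that $a$ and $b$ are connected
given $C$ in $H$.
\end{proof}

\subsection{Correctness of natural algorithms}
We now obtain Theorem 25 of \citet{ss22}, in whose setting both $G_0$ and $G(P)$
are taken to be maximal. Part (a) also says what happens for other outputs.

\begin{theorem}\label{thm:main}
Let $P$ be Markovian and converse pairwise Markovian to the maximal graph $G_0$,
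and let it satisfy ordered upward- and downward-stability w.r.t.\ $G_0$. Suppose
that a natural structure-learning algorithm returns $G(P)$.
\begin{enumerate}[(a)]
\item If $P$ is path-stable, then $\J(G(P))\subseteq\J(G_0)$, and the two graphs
are Markov equivalent if and only if $G(P)$ is maximal.
\item If $P$ is V-stable, and $G_0$ and $G(P)$ are DAGs, then the two graphs are
Markov equivalent.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:skel}(b), $G_0$ is natural for $P$. Proposition
\ref{prop:main} with $G=G_0$ and $H=G(P)$ gives $\J(G(P))\subseteq\J(G_0)$. If
$G(P)$ is maximal, as every DAG is, then exchanging the two graphs gives
equality. Conversely, a graph with the same skeleton and separations as $G_0$ is
maximal.
\end{proof}

Section 3 of \citet{ss22} states that $\sk(G(P))=\sk(P)$ already forces $G(P)$ to
be maximal, and maximality is then used in the proof of their Proposition 24.
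The next example shows that this implication can fail when arcs are allowed.
Maximality of the output must therefore be read as a hypothesis of their
theorem.

\begin{example}[A natural output that is not maximal]\label{ex:max}
Let $G_0$ be the DAG with arrows
\[
2\to3,\qquad 2\to1,\qquad 2\to4,\qquad 3\to1,\qquad 3\to4.
\]
Every DAG has a distribution whose conditional independencies are exactly its
separations \citep{mee95}; let $P$ be one for $G_0$. Up to symmetry, its only
non-trivial independence is $1\ci4\cd\{2,3\}$. So $P$ is path-stable, and it
satisfies all the assumptions on $G_0$ in Theorem \ref{thm:main}. Let $H$ be the
standard non-maximal graph \citep[Figure 3]{ali09}, with edges
\[
1\leftrightarrow2\leftrightarrow3\leftrightarrow4,\qquad 2\to4,\qquad 3\to1.
\]
Then $\sk(H)=\sk(P)$ and $\an_H(1,4)=\{2,3\}$, so $H$ is natural for $P$.
However, Lemma \ref{lem:prune}, applied to the path $\langle1,2,3,4\rangle$,
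shows that no set separates $1$ and $4$ in $H$. Thus $H$ is not Markov
equivalent to $G_0$.
\end{example}

\section{Summary and discussion}\label{sec:summary}
We proved the correctness of natural structure-learning algorithms without a
characterization of Markov equivalence and without minimal collider paths. The
saving comes from working in the pruned graph $G_C$. An edge of $G$ between
non-consecutive nodes of a shortest path there can only be an arrow out of $C$,
which removes the usual case analysis of edge marks. Minimizing the set $S$ then
makes it unnecessary to follow the directed paths from colliders to $C$.

Proposition \ref{prop:main} does not use the Markov property. It therefore also
yields the uniqueness and DAG-uniqueness statements in Proposition 24 of
\citet{ss22}. The argument needs no rule of conditional independence beyond
symmetry and the stated stabilities, so it applies to abstract independence
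models as well. Finally, under the assumptions of Theorem \ref{thm:main}(a), $P$
is Markovian to every natural output: a non-maximal output loses some
separations of the causal graph, but never asserts a false independence.

\end{document}
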